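# THE PRICE OF REMOVING ONE LAYER FROM THE δ-APPROXIMATE TRANSFORMATION OF DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent transformation turns a decision tree with $m$ leaves into a four-layer ReLU classifier with $3m-2$ hidden neurons. The two models can disagree only near the decision boundary, at a distance controlled by a parameter $\delta$. We study the cost of the same guarantee with three layers, that is, one hidden layer, for inputs in the unit ball and unrestricted real weights. We exhibit an axis-aligned tree in dimension $\Theta(m)$ that requires width $\min\{\Omega(1/(m\delta)),\,2^{\Omega(m^{1/3})}\}$. We then give two three-layer transformations for arbitrary trees with affine predicates, of widths $(m/\delta)^{O(\log m)}$ and $(m+\log(1/\delta))^{O(m^{1/3}\log^2 m)}$. For $2^{-\mathrm{poly}(m)}\le\delta\le m^{-3}$, the logarithm of the worst-case width is therefore $\min\{\log(1/\delta),m^{1/3}\}$, up to factors polylogarithmic in $m$. At $\delta=2^{-m^{1/3}}$, the worst-case width is $2^{\Theta(m^{1/3})}$.

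## 1 INTRODUCTION

Converting a decision t ree (DT) into a neural network (NN) allows a policy that was inspected as a tree to be deployed and verified as a network. Anonymous (2027) give such a conversion with four layers, counting input and output. For every input $x$, the network returns a label that the tree $\mathcal S$ returns within distance $\kappa_{\mathcal S}\delta$ of $x$. The constant $\kappa_{\mathcal S}$ depends on the angles between the predicates. The network has linear size, whatever the value of $\delta$.

On a bounded domain, universal approximation shows that three layers can meet the same guarantee. There are also reasons to expect a small three-layer network. On Boolean inputs, an axis-aligned tree needs only one hidden neuron per leaf. Moreover, a classifier need not approximate any particular score, so it may use weights of very different magnitudes. We therefore ask: *how many neurons does the δ-approximation guarantee cost when one layer is removed?*

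Let $W(m,\delta)$ be the worst-case three-layer width on the unit ball, over trees with at most $m$ leaves in any dimension. Our main contributions are:

- We prove $W(m,\delta)\ge\min\{\Omega(1/(m\delta)),2^{\Omega(m^{1/3})}\}$, with no assumption on the weights or on the separation between output scores. The hard tree is explicit and axis-aligned.
- We prove $W(m,\delta)\le(m/\delta)^{O(\log m)}$. Thus, a lower bound of the form $2^{m^{\Omega(1)}}$ is impossible when $1/\delta$ is polynomial in $m$. A refinement gives width polynomial in $1/\delta$ when $\delta\le 2^{-m^{\Omega(1)}}$.
- We prove $W(m,\delta)\le(m+\log(1/\delta))^{O(m^{1/3}\log^2m)}$. Thus, the exponent $1/3$ is optimal when $\log(1/\delta)$ is polynomial in $m$.

## 2 RELATED WORK

**Decision trees to neural networks.** Constructions with two hidden layers go back to Sethi (1990). Panda et al. (2026) encode oblique trees using an arg max over leaves. The closest work is Anonymous (2027), whose guarantee we adopt and who prove no lower bound. Kumar (2026) shows that tree indicators and certain smoothings have infinite Radon total variation, while a box can be recovered by thresholding a score of finite variation. Those results concern the norms of specific scores. Our lower bound applies to every score that gives the correct labels.

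**Depth separation.** Two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026). Exponential separations from one hidden layer are known for mean-square approximation (Eldan & Shamir, 2016; Safran et al., 2024). A recent preprint in that setting also addresses cancellation between nearby ReLUs (arXiv:2612.41251). Such results do not exclude a small network with the right sign. We know of no earlier $2^{m^{\Omega(1)}}$ lower bound for the labels of a single tree with unrestricted weights.

**Decision lists.** We use the discrepancy bound of Buhrman et al. (2007) for the ODD-MAX-BIT function of Beigel (1994). Discrepancy classically gives lower bounds for circuits with small output weights (Hajnal et al., 1993; Nisan, 1993). It cannot suffice here, since ODD-MAX-BIT itself is a linear threshold function with large weights. Our new step is to find, for an arbitrary network, a thin slab on which it behaves as if its weights were small.

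The upper bounds use centroid decomposition (Spira, 1971), the rank argument of Blum (1992), the degree–weight trade-off of Klivans & Servedio (2006), and sampling as in Barron (1992).

## 3 PRELIMINARIES

We write $\alpha(t)=\max\{t,0\}$ and $\operatorname{sgn}0=0$. Ties in an arg max are resolved by a fixed order of the classes. For an affine function $u(x)=w^\top x+b$, let $\|u\|=\max\{\|w\|_\infty,|b|\}$. Throughout, $m\ge2$ and $0<\delta\le1$.

**Neural Networks.** A three-layer NN $\mathcal N$ of width $N\ge1$ has hidden neurons $\alpha(u_1(x)),\dots,\alpha(u_N(x))$, with each $u_j$ affine. Its class scores $y_i$ are affine combinations of these neurons, and $f_{\mathcal N}(x)=\arg\max_i y_i(x)$.

**Decision Trees.** Each internal node $u$ of a DT $\mathcal S$ tests whether $p^u(x)=x^\top w^u+b^u$ is positive. The label of the leaf reached by $x$ is $f_{\mathcal S}(x)$. As in Anonymous (2027), all $w^u$ are nonzero and all leaves are reachable. We discard classes that label no leaf.

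For a proper ancestor $u$ of a node $v$, let $e_{u,v}=\pm p^u/\|w^u\|_2$, with the sign chosen so that positive values violate the branch toward $v$. The path violation of a leaf is $V_v=\sum_u\alpha(e_{u,v})$. The constant $\kappa_{\mathcal S}$ satisfies $\kappa_{\mathcal S}\ge1$, with equality for axis-aligned trees. We need only one further property.

**Fact 3.1** (Anonymous, 2027, Lemmas 5.1 and A.1). *If $V_v(x)<\delta$, then some $x'$ with $\|x'-x\|_2<\kappa_{\mathcal S}\delta$ reaches $v$.*

**Definition 3.2.** A network $\mathcal N$ is *δ-faithful* to $\mathcal S$ if, for every $x$ with $\|x\|_2\le1$, there is an $x'\in\mathbb R^n$ such that
$$\|x'-x\|_2<\kappa_{\mathcal S}\delta\qquad\text{and}\qquad f_{\mathcal N}(x)=f_{\mathcal S}(x').$$
Let $W(\mathcal S,\delta)$ be the least width of a δ-faithful three-layer NN. Then $W(m,\delta)$ is its supremum over trees with at most $m$ leaves.

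**Discrepancy.** For $s\in\{0,1\}^k$, let $L(s)=(-1)^i$, where $i$ is the largest index with $s_i=1$, and $i=0$ if there is none. This is ODD-MAX-BIT, a decision list with $k+1$ leaves. We write $s\wedge s'$ for coordinatewise conjunction.

**Fact 3.3** (Buhrman et al., 2007; see also Sherstov, 2011). *There is a constant $c_0>0$ such that, for all sufficiently large $k$, some distribution $\nu$ on $\{0,1\}^k\times\{0,1\}^k$ satisfies*
$$\big|\mathbb E_\nu[L(s\wedge s')\,\mathbf 1_X(s)\,\mathbf 1_Y(s')]\big|\le\varepsilon:=2^{-c_0k^{1/3}}\qquad\forall X,Y\subseteq\{0,1\}^k.$$

## 4 A LOWER BOUND FOR THREE-LAYER NETWORKS

### 4.1 CONSTRUCTION OF THE TREE

The tree $\mathcal T_k$ has $n=2k+3$ coordinates: three *selectors* and two *blocks* of length $k$. Every predicate has the form $x_i>0$. If at least two selectors are positive, the tree applies $L$ to the outcomes in the first block. Otherwise, it applies $L$ to the second block. Majority of three has a tree with six leaves, so $\mathcal T_k$ has $m=6(k+1)$ leaves.

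The selectors allow us to make any single coordinate $x_p$ irrelevant while retaining a complete copy of $L$. If $p$ lies in the first block, we make all selectors negative. Otherwise, we make all selectors other than $p$ positive. In both cases the selected block, which we call *active*, does not contain $p$.

### 4.2 ANALYSIS OF A FAITHFUL NETWORK

Fix a network of width $N$, and let $F_0=y_{+1}-y_{-1}$. Set
$$\tau=\frac1{4N},\qquad \zeta=\frac1{16nN},\qquad \sigma=\frac{\tau}{28n}.$$

**Normal form.** We first pass to an $\ell_1$ ball in which every neuron is either affine or has a hyperplane crossing a coordinate axis well inside the ball.

**Lemma 4.1.** *There are $\lambda\in[1/2,1]^n$ and $R\in[1/2+\tau,1]$ such that, on $K=\{\|x\|_1\le R\}$,*
$$F(x):=F_0(\lambda_1x_1,\dots,\lambda_nx_n)=A(x)+\sum_{p=1}^n\sum_{j\in J_p}c_j|u_j(x)|.$$
*Here $A$ is affine, and the sets $J_p$ are disjoint, with total size at most $N$. For $j\in J_p$, the function $u_j=w_j^\top x+b_j$ satisfies*
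$$w_{j,p}=1,\qquad |w_{j,q}|\le1-\zeta\quad(q\ne p),\qquad |b_j|\le R-\tau.\tag{1}$$

**Amplitude.** The coefficients $c_j$ can be large because nearby neurons cancel. To account for this, take for each $p$ a minimum spanning tree of $\{0\}\cup\{u_j:j\in J_p\}$ under $\|\cdot\|$, rooted at $0$.

For an edge $e$, let $u_e$ and $u'_e$ be its child and parent, and let $g_e=\|u_e-u'_e\|$. Let $C_e$ be the set of neurons below $e$, and let $M_e=\sum_{j\in C_e}c_j$. Telescoping along paths to the root gives
$$F=A+\sum_eM_e\big(|u_e|-|u'_e|\big)\quad\text{on }K.\tag{2}$$
The *amplitude* is $\Gamma=\max_e|M_e|g_e$, or zero if there are no edges. Since $|u(x)|\le2\|u\|$ on $K$,
$$|F-A|\le2N\Gamma\quad\text{on }K.\tag{3}$$

For example, consider $M|x_1|-M|x_1-1/M|$ with $M$ large. The path $0,\ x_1,\ x_1-1/M$ is a minimum spanning tree. Its edges have masses $0$ and $-M$ and lengths $1$ and $1/M$. Hence $\Gamma=1$, which matches the size of the function.

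**Test distribution.** Let $u$ satisfy Equation 1 for some $p$, and let $0<\rho\le\sigma$. The distribution $\mathcal D(u,\rho)$ is generated as follows.

1. Draw $(s,s')\sim\nu$. Set coordinate $i$ of the active block to $\sigma(4s_i+4s'_i-6)$.
2. Set the remaining coordinates other than $p$ to $\pm2\sigma$, with the selector signs of Section 4.1 and positive signs elsewhere.
3. Add independent uniform noise from $[-\sigma,\sigma]$ to these $n-1$ coordinates, and call the result $z$.
4. Draw $t$ uniformly from $[-\rho,\rho]$, and choose $x_p$ so that $u(x)=t$.

We have $\|z\|_1\le7n\sigma=\tau/4$, so $\|x\|_1\le(R-\tau)+\rho+2\|z\|_1\le R$. Thus $x\in K$. Moreover, $|x_q|\ge\sigma$ for every $q\neq p$, and $f_{\mathcal T_k}(x)=L(s\wedge s')$.

### 4.3 WIDTH GUARANTEE

On one of these slabs, the mean absolute score is at least an inverse-polynomial fraction of the amplitude.

**Lemma 4.2.** *For some $u$ and $\rho$ as above, $\Gamma\le Cn^2N^6\,\mathbb E_{\mathcal D(u,\rho)}|F|$, where $C$ is an absolute constant.*

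On every such slab, each term of Equation 2 is nearly uncorrelated with the label.

**Lemma 4.3.** *Let $f=f_{\mathcal T_k}$. Under any $\mathcal D(u,\rho)$, all affine functions $A,v,v'$ satisfy*
$$|\mathbb E[fA]|\le252\,n\varepsilon\,\mathbb E|A|,\qquad\big|\mathbb E[f\cdot(|v|-|v'|)]\big|\le24(k+1)\varepsilon\|v-v'\|.$$

If $\sigma\ge2\delta$, a faithful network has $fF=|F|$ on the slab. Comparing the two lemmas then gives the lower bound.

**Theorem 4.4** (Lower Bound). *There is a constant $c>0$ such that, for all sufficiently large $k$, with $m=6(k+1)$, and all $\delta\in(0,1]$,*
$$W(\mathcal T_k,\delta)\ge\min\Big\{\frac1{112\,m\delta},\ 2^{cm^{1/3}}\Big\}.$$

The proofs are in Appendix A.

## 5 δ-APPROXIMATE TRANSFORMATIONS WITH THREE LAYERS

We give one transformation for each term of the minimum in Theorem 4.4.

In both, we first translate every split hyperplane farther than $2$ from the origin to distance $2$, keeping it on the same side. This preserves routing on the ball of radius $3/2$. On the unit ball, it also preserves each condition $V_v(x)<\delta$, since the unavailable branch at a moved node has violation at least $1$. We may therefore assume $|e_{u,v}|\le3$ on the unit ball.

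### 5.1 TRANSFORMATION BY CENTROID SEARCH

**Search procedure.** Set $D=\lceil\log_{3/2}m\rceil$ and $\eta=\delta/(3Dm)$. The search starts from $\mathcal S$ and makes $D$ queries. Each query offers a list of affine functions, called *options*.

Suppose the current tree has at least two leaves and $d$ queries remain. Choose a node $v$ whose subtree contains between one third and two thirds of the leaves. There are at most $m$ options:

- The constant $(3d-1)\eta$. If it is chosen, the search continues in the subtree at $v$.
- The function $e_{u,v}$, for each proper ancestor $u$ in the current tree. If one is chosen, the search deletes the subtree at $v$ and replaces the parent of $v$ by the sibling subtree.

A single-leaf tree offers only the option $0$. After $D$ queries, one leaf remains. A choice is *η-optimal at $x$* if its value at $x$ is within $\eta$ of the largest option.

**Lemma 5.1.** *If all choices are η-optimal at $x$, the final leaf $v$ satisfies $V_v(x)<\delta$.*

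**Hidden layer.** For each complete sequence of choices $\pi$, we add the chosen options with geometrically decreasing weights to obtain one affine function $\ell_\pi$. A sequence that nearly maximizes $\ell_\pi(x)$ has only η-optimal choices. The hidden layer applies a rapidly increasing piecewise linear function to every $\ell_\pi$.

**Output layer.** Each class sums these values over the sequences ending in its leaves. As with softmax, the winning class contains a nearly maximizing sequence.

Answering $h$ levels of queries at once uses more sequences but fewer weight scales, which gives the following trade-off.

**Theorem 5.2.** *For every tree $\mathcal S$ with at most $m$ leaves and every integer $h\ge1$,*
$$W(\mathcal S,\delta)\le3\left(\frac{72\cdot2^hD\,m^{2^h+1}}{\delta}\right)^{\lceil D/h\rceil}.$$
*In particular, $W(m,\delta)\le(m/\delta)^{O(\log m)}$.*

The proofs are in Appendix B.

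### 5.2 TRANSFORMATION BY LOW-DEGREE SCORES

For very small $\delta$, we write the class scores as polynomials of degree $O(m^{1/3}\log^2m)$ in the split outcomes. We approximate each monomial by threshold units whose weights range over logarithmically many scales. Averaging along a short segment then turns each threshold into two ReLUs and controls the error near the splits.

**Theorem 5.3.** *For every tree $\mathcal S$ with at most $m$ leaves,*
$$W(\mathcal S,\delta)\le\big(m+\ln(1/\delta)\big)^{O(m^{1/3}\log^2m)}.$$
*The network satisfies Definition 3.2 even with radius $\delta$ in place of $\kappa_{\mathcal S}\delta$.*

The proof is in Appendix C.

## 6 THE RESULTING TRADE-OFF

**Corollary 6.1.** *Fix $C\ge3$ and $a\in(0,1/3]$. For all sufficiently large $m$, the following bounds on $W(m,\delta)$ hold, with constants depending only on $C$ and $a$.*

| Range of $\delta$ | Lower bound | Upper bound |
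|---|---|---|
| $m^{-C}\le\delta\le m^{-3}$ | $\Omega(1/(m\delta))$ | $m^{O(\log m)}$ |
| $2^{-m^{1/3}}\le\delta\le2^{-m^a}$ | $(1/\delta)^{\Omega(1)}$ | $(1/\delta)^{O(1)}$ |
| $2^{-m^C}\le\delta\le2^{-m^{1/3}}$ | $2^{\Omega(m^{1/3})}$ | $2^{O(m^{1/3}\log^3m)}$ |

*Throughout $2^{-m^C}\le\delta\le m^{-3}$, with $Q=\min\{\log(1/\delta),m^{1/3}\}$,*
$$\Omega(Q)\le\log W(m,\delta)\le O(Q\log^3m).$$

*Proof.* For the lower bounds, use Theorem 4.4 with $k=\lfloor m/6\rfloor-1$. In the stated range, $1/(112m\delta)\ge\delta^{-1/2}$ for large $m$.

The first upper bound is Theorem 5.2 with $h=1$. For the second, take $h=\lceil(a/2)\log_2m\rceil$, so that $2^h\log m=O(\log(1/\delta))$ and $\lceil D/h\rceil=O(1)$. The third is Theorem 5.3. The final upper bound is the better of Theorem 5.2 with $h=1$ and Theorem 5.3. □

## 7 CONCLUSION

The fourth layer of the δ-approximate transformation cannot be removed at a cost polynomial in the tree size uniformly in $\delta$. This holds even for axis-aligned trees on the unit ball. With three layers and $2^{-\mathrm{poly}(m)}\le\delta\le m^{-3}$, the worst-case width grows as a power of $1/\delta$, up to logarithmic factors in the exponent, until it reaches $2^{\widetilde\Theta(m^{1/3})}$.

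**Limitations and future work.** The lower bound is asymptotic and uses dimension proportional to $m$. It is superpolynomial only when $1/\delta$ is. The upper bounds use very large weights and are not intended as practical conversions. We leave open whether width $\mathrm{poly}(m/\delta)$ always suffices.

## REFERENCES

Anonymous. δ-approximate structural transformation of decision trees into fixed-depth neural networks. Under review at ICLR, 2027.

A. R. Barron. Neural net approximation. *Yale Workshop on Adaptive and Learning Systems*, 1992.

R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

A. Blum. Rank-r decision trees are a subclass of r-decision lists. *Information Processing Letters*, 42, 1992.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

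H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. *CCC*, 2007.

*Depth separation and sharp approximation bounds under product distributions.* arXiv:2612.41251.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 1993.

A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 7, 2006.

A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

N. Nisan. The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*, 1993.

S. P. Panda, B. Genest, and A. Easwaran. Approximation-free differentiable oblique decision trees. arXiv:2605.07837, 2026.

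I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. arXiv:2402.07248, 2024.

I. K. Sethi. Entropy nets: From decision trees to neural networks. *Proceedings of the IEEE*, 78, 1990.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Hawaii International Conference on System Sciences*, 1971.

## A PROOFS OF LEMMAS 4.1–4.3 AND THEOREM 4.4

*Proof of Lemma 4.1.* Let $\bar w_j$ be the original weight vectors. Choose $\ln\lambda_1,\dots,\ln\lambda_n\in[-1/2,0]$ successively. We require that, for each $j$, the numbers $\ln|\bar w_{j,q}\lambda_q|$ with $\bar w_{j,q}\ne0$ be pairwise at least $2\zeta$ apart. Each step excludes at most $nN$ intervals of length $4\zeta$. Their total length is at most $1/4$, so a choice exists.

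Use $\alpha(u)=(u+|u|)/2$, and absorb linear terms and constant neurons into $A$. Divide each remaining rescaled affine function by its weight of largest magnitude, and adjust $c_j$. Put $j\in J_p$ if that weight has index $p$. All other weights then have magnitude at most $e^{-2\zeta}\le1-\zeta$.

The interval $[1/2,1]$ contains $N+1$ disjoint open intervals of length $\tau$. One of them, $(R-\tau,R)$, contains no $|b_j|$. If $|b_j|\ge R$, then $|u_j|$ is affine on $K$ and can be absorbed into $A$. □

*Proof of Lemma 4.2.* If $\Gamma=0$, take $u=x_1$ and $\rho=\sigma$. Otherwise, let $e$ attain $\Gamma$, with $C_e\subseteq J_p$.

An edge of a minimum spanning tree is a shortest edge across the cut it defines. Hence $\|u_i-u_j\|\ge g_e$ for $i\in C_e$ and $j\in J_p\setminus C_e$. Comparison with the root also gives $g_e\le1$. Set
$$\rho=\frac{\sigma\zeta g_e}{2N^2}.$$

**Separation.** For $i\in C_e$ and any neuron $j\notin C_e$, let $v_{ij}=u_j-w_{j,p}u_i$. This function depends only on the coordinates $z$ other than $p$.

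If $j\in J_p$, then $\|v_{ij}\|\ge g_e$. If $j\in J_q$ with $q\ne p$, the coefficient of $x_q$ is $1-w_{j,p}w_{i,q}\ge\zeta$. In both cases, $\|v_{ij}\|\ge\zeta g_e$.

Draw $z$ by steps 1–3 of the test distribution, which depend on $u$ only through $p$. If the constant coefficient attains $\|v_{ij}\|$, then
$$|v_{ij}(z)|\ge(1-\tau/4)\|v_{ij}\|>\rho.$$
Otherwise, condition on everything except the noise in a coordinate attaining the norm. This gives
$$\Pr\big[|v_{ij}(z)|\le\rho\big]\le\frac{\rho}{\sigma\|v_{ij}\|}\le\frac1{2N^2}.$$
By a union bound, with probability at least $1/2$ we have $|v_{ij}(z)|>\rho$ for all these pairs.

**Detection along a line.** Fix such a $z$ and vary $x_p$. For $i\in C_e$, the set $I_i=\{x_p:|u_i|\le\rho\}$ is an interval of length $2\rho$, and the corresponding points lie in $K$. No $u_j$ with $j\notin C_e$ vanishes on $I_i$, because $u_j=v_{ij}+w_{j,p}u_i$ and $|w_{j,p}|\le1$.

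The union of these intervals has at most $N$ connected components. For one component, the coefficients of its neurons sum to a number $M$ with $|M|\ge|M_e|/N$.

The only possible kinks of $F$ in this component are the centers of its intervals. Thus $F$ is affine on the first and last subintervals of length $\rho$. Their slopes differ by $2M$, since $w_{i,p}=1$ for all $i\in C_e$. One of the slopes therefore has magnitude at least $|M|$.

An affine function of slope $b$ has absolute integral at least $|b|\rho^2/4$ over any interval of length $\rho$. Each of the two subintervals lies in some $I_i$, so
$$\sum_{i\in C_e}\frac1{2\rho}\int_{I_i}|F|\,dx_p\ge\frac{|M_e|\rho}{8N}.$$
Take expectations over $z$ and select the largest summand. For some $i\in C_e$,
$$\mathbb E_{\mathcal D(u_i,\rho)}|F|\ge\frac{|M_e|\rho}{16N^2}=\frac{\sigma\zeta\Gamma}{32N^4}=\frac{\Gamma}{57344\,n^2N^6}.\qquad\square$$

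*Proof of Lemma 4.3.* For a function $H(s,s')$, let $\|H\|_\otimes$ be the infimum of $\sum_r|a_r|$ over representations
$$H=\sum_ra_rP_r(s)Q_r(s'),\qquad |P_r|,|Q_r|\le1.$$
This norm is submultiplicative. The positive and negative parts of $P_r$ and $Q_r$ are averages of indicators. Fact 3.3 therefore gives
$$\big|\mathbb E_\nu[L(s\wedge s')H]\big|\le4\varepsilon\|H\|_\otimes.\tag{4}$$

Condition on the noise and on $t$. The point $x(s,s')$ is then affine in $(s,s')$. For any affine function $B$,
$$B(x(s,s'))=B(x(s,0))+B(x(0,s'))-B(x(0,0)).$$
Hence $\|B\|_\otimes\le3\sup|B|$. Here and below, the supremum ranges over all values of $s$, $s'$, the noise, and $t$. All the resulting points lie in $K$.

**Affine term.** Write $A$ in the coordinates $(z,t)$, with coefficients $A_q$ and $A_t$. The uniform noise gives
$$\mathbb E|A|\ge|A_q|\sigma/2,\qquad \mathbb E|A|\ge|A_t|\rho/2.$$
Each $z_q$ ranges within an interval of length $10\sigma$. The oscillation of $A$ is therefore at most $20n\,\mathbb E|A|$, and $\sup|A|\le21n\,\mathbb E|A|$. Equation 4 gives the first inequality.

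**Difference of neurons.** We claim that $\|\operatorname{sgn}B\|_\otimes\le k+1$ for every affine $B$. Write $B=U(s)-U'(s')$. Replace the at most $2^{k+1}$ distinct values of $U$ and $U'$ by their ranks, written as $(k+1)$-bit strings $X(s)$ and $Y(s')$. Then
$$\operatorname{sgn}B=\sum_{l=1}^{k+1}\mathbf 1[X_{<l}=Y_{<l}]\Big((X_l-\tfrac12)-(Y_l-\tfrac12)\Big).$$
Each equality indicator is the average of $\chi(X_{<l})\chi(Y_{<l})$ over all parity functions $\chi$. Thus both factors in each summand have norm at most $1$, which proves the claim.

Finally,
$$|v|-|v'|=\int_0^1(v-v')\operatorname{sgn}\big(v'+\theta(v-v')\big)\,d\theta.$$
Since $\sup|v-v'|\le2\|v-v'\|$, this function has $\|\cdot\|_\otimes$-norm at most $6(k+1)\|v-v'\|$. Apply Equation 4 and average over the conditioning. □

*Proof of Theorem 4.4.* Let the network be δ-faithful, with $N\le1/(112m\delta)$. Since $m\ge2n$, we have $\sigma=1/(112nN)\ge2\delta$. Take the distribution of Lemma 4.2.

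For each test point $x$, the input $(\lambda_qx_q)_q$ lies in the unit ball. Its coordinates other than $p$ have magnitude at least $\delta$, and their signs determine the label. The tree is therefore constant on the open δ-ball around this input. Since $\kappa_{\mathcal T_k}=1$, the network must return $f(x)$. Consequently,
$$\mu:=\mathbb E|F|=\mathbb E[fF].$$
Both labels have positive probability, because $|\mathbb Ef|\le\varepsilon<1$. Ties always produce the same label, so $\mu>0$.

Equation 3 gives $\mathbb E|A|\le\mu+2N\Gamma$. Applying Lemma 4.3 to Equation 2, and then Lemma 4.2, yields
$$\mu\le252n\varepsilon(\mu+2N\Gamma)+24(k+1)\varepsilon N\Gamma\le C'n^3N^7\varepsilon\mu$$
for an absolute constant $C'$. Hence $N\ge(C'n^3\varepsilon)^{-1/7}=2^{\Omega(m^{1/3})}$. □

## B PROOFS OF LEMMA 5.1 AND THEOREM 5.2

*Proof of Lemma 5.1.* We prove the following by induction on $d$. If $d$ queries remain, every constraint of the final leaf in the current tree has violation at most $3d\eta$. The claim is vacuous for a single leaf.

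Suppose the constant option is chosen. By η-optimality, every $e_{u,v}(x)$ is at most $3d\eta$. The induction hypothesis covers the constraints below $v$.

Suppose instead that $e_{u,v}$ is chosen. Then
$$e_{u,v}(x)\ge(3d-2)\eta>3(d-1)\eta.$$
By induction, the final leaf $w$ has violations at most $3(d-1)\eta$ in the reduced tree. It has an additional constraint in the current tree only if it lies in the sibling subtree of $v$.

In that case, $w$ and $v$ share all constraints above the parent of $v$. Those constraints have violation at most $3(d-1)\eta$, so $u$ must be the parent. The additional constraint then holds, since $e_{u,w}(x)=-e_{u,v}(x)<0$.

Summing over at most $m-1$ ancestors gives a path violation of at most $3D\eta(m-1)<\delta$. □

*Proof of Theorem 5.2.* The states of the search form a tree of depth $D$, in which each state has at most two successors. Divide its levels into $r=\lceil D/h\rceil$ rounds of at most $h$ levels.

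A *composite option* specifies an option for each of the fewer than $2^h$ queries reachable in the current round. Its value is the sum of these options. There are at most $m^{2^h}$ composite options, each bounded by $E=3\cdot2^h$ in absolute value on the unit ball. If a composite option is η-optimal, so is each of its components.

**Affine scores.** Let $\theta=\eta/(8E)$ and $\gamma=\theta^{r-1}\eta/2$. For each valid sequence $\pi=(o_1,\dots,o_r)$ of composite options, define
$$\ell_\pi=\sum_{i=1}^r\theta^{i-1}o_i.$$
There are at most $P=m^{2^hr}$ sequences, and $|\ell_\pi|\le2E$ on the unit ball.

Suppose $\ell_\pi(x)$ is within $\gamma$ of the maximum over sequences. Let $\Delta_i$ be the amount by which $o_i(x)$ falls short of the best composite option at its state. Replace $o_i$ by that option and continue arbitrarily. This increases the score by at least $\theta^{i-1}(\Delta_i-4E\theta)$. Hence
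$$\Delta_i\le\eta/2+4E\theta=\eta.$$
By Lemma 5.1, the leaf of $\pi$ has path violation less than $\delta$.

**Realization.** Let $I=\lceil8E/\gamma\rceil=\lceil2\theta^{-r}\rceil$. Let $\phi$ interpolate linearly between the values
$$\phi(-2E+i\gamma/2)=(2P)^i,\qquad i=0,\dots,I.$$
On $[-2E,2E]$, it is a constant plus a combination of $I$ ReLUs. If $t<t'-\gamma$ in this interval, two consecutive knots lie between $t$ and $t'$. Thus $\phi(t)\le\phi(t')/(2P)$.

Define $y_j(x)$ as the sum of $\phi(\ell_\pi(x))$ over sequences whose leaf has label $j$. The winning score is at least $\phi(\max_\pi\ell_\pi(x))$. A class with no sequence within $\gamma$ of the maximum scores at most half of this value.

The winning class therefore labels a leaf with path violation less than $\delta$, and Fact 3.1 gives faithfulness. The width is at most $PI\le3(m^{2^h}/\theta)^r$, which is the stated bound. □

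## C PROOF OF THEOREM 5.3

The first lemma adapts the arguments of Blum (1992) and Klivans & Servedio (2006) to several classes.

**Lemma C.1.** *Consider a tree with $m$ leaves and $c\le m$ classes, and let $s\in\{\pm1\}^{m-1}$ record its split outcomes. There are multilinear polynomials $Y_1,\dots,Y_c$ such that $\sum_jY_j(s)=0$, and $Y_j(s)\le-1$ whenever $j$ is not the label reached. Their degrees are at most $d=O(m^{1/3}\log^2m)$, and their coefficients have total absolute value at most $H=m^{O(d)}$.*

*Proof.* At each node, call a child with the fewest leaves *light*, breaking ties arbitrarily. Number the leaves in depth-first order, visiting light children first. Let $t_i(s)\in\{0,1\}$ indicate that $s$ agrees with all light edges on the path to leaf $i$. Its degree is at most $\log_2m$.

The reached leaf $i^\star$ is the first with $t_i=1$. Indeed, the path to any earlier leaf departs from the path to $i^\star$ along a light edge.

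Let $b=\lceil m^{2/3}\rceil$, and let $T$ be the Chebyshev polynomial of degree $\lceil\sqrt b\rceil$. We have $|T|\le1$ on $[-1,1]$ and $T(b/(b-1))\ge2$. Therefore
$$P(t)=\left(\frac{T((b-t)/(b-1))}{T(b/(b-1))}\right)^{2\lceil\log_2(2m)\rceil}$$
satisfies $P(0)=1$ and $0\le P\le1/(2m^2)$ on $[1,b]$.

Split the leaves into consecutive blocks of size at most $b$, using $\lceil m/b\rceil$ blocks. Give the last block weight $1$, and give each other block $2m^2$ times the weight of the next. Let $\omega_i$ be the weight of the block containing $i$, and define
$$Z_j=\sum_{i\text{ with label }j}\omega_i\,t_i\,P\Big(\sum_{i'<i,\ i'\text{ in the block of }i}t_{i'}\Big).$$
Leaf $i^\star$ contributes $\omega_{i^\star}$, and earlier leaves contribute zero. Each later leaf contributes between $0$ and $\omega_{i^\star}/(2m^2)$. Thus $Y_j=2(cZ_j-\sum_lZ_l)$ has the two required properties.

The degree is $O(\sqrt b\log^2m)$, and $|Y_j|\le m^{O(m/b)}$ on the cube. After multilinearization, there are at most $m^d$ monomials. Each coefficient is bounded by the maximum on the cube, which gives the bound on $H$. □

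The next lemma uses a geometric range of scales, an idea familiar from rational approximation of the sign function (Beigel et al., 1995).

**Lemma C.2.** *Let $d$ be odd, $\Lambda\ge1$, $0<\epsilon<1$, and $B=\Lambda+2\ln(2d/\epsilon)$. There is a signed measure $\mu$ on $\mathbb R^d$, of total variation at most $(2B)^{d-1}$, such that $G(z)=\int\operatorname{sgn}(w^\top z)\,d\mu(w)$ satisfies $|G|\le1$ everywhere and*
$$\Big|G(z)-\prod_i\operatorname{sgn}z_i\Big|\le\epsilon\qquad\text{whenever all }|z_i|\in[e^{-\Lambda},1].$$

*Proof.* Take independent uniform signs $r_i$, standard exponential variables $E_i$, and uniform variables $U_i\in[-B,B]$. Let $\omega_1=E_1$ and $\omega_i=e^{U_i}E_i$ for $i\ge2$. Define
$$G(z)=(-1)^{(d-1)/2}\Big(\frac{4B}\pi\Big)^{d-1}\,\mathbb E\Big[r_1\cdots r_d\operatorname{sgn}\sum_ir_i\omega_iz_i\Big].$$
This has the required total variation. It is odd in each coordinate, so we may assume that all $z_i>0$.

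We use $\operatorname{sgn}t=\frac2\pi\int_0^\infty\sin(\xi t)\,d\xi/\xi$. The partial integrals are uniformly bounded, which justifies exchanging the integral with expectations. For odd $d$,
$$\mathbb E_r\Big[r_1\cdots r_d\sin\sum_ir_ia_i\Big]=(-1)^{(d-1)/2}\prod_i\sin a_i.$$
Also, $\mathbb E\sin(\xi\omega_1)=\xi/(1+\xi^2)$. For $i\ge2$, we have $\mathbb E\sin(\xi\omega_i)=\frac{\pi}{4B}\psi(\xi)$, where
$$\psi(\xi)=\frac2\pi\big(\arctan(\xi e^B)-\arctan(\xi e^{-B})\big)\in[0,1].$$
After rescaling $\xi$, we obtain
$$G(z)=\frac2\pi\int_0^\infty\prod_{i\ge2}\psi(\xi z_i/z_1)\,\frac{d\xi}{1+\xi^2}\in[0,1].$$

Let $Q=2d/\epsilon$, and suppose all $z_i\in[e^{-\Lambda},1]$. For $\xi\in[1/Q,Q]$, each factor is at least $1-2/Q$. The probability measure $\frac2\pi\frac{d\xi}{1+\xi^2}$ gives this interval mass at least $1-2/Q$. Hence $G(z)\ge1-2d/Q=1-\epsilon$. □

*Proof of Theorem 5.3.* A single-leaf tree is trivial. Otherwise, by monotonicity of the bound, we may assume that $\mathcal S$ has exactly $m$ leaves. Projecting onto the span of the predicate normals, we may also assume $n\le m$.

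Let $z_u=p^u/(4\|w^u\|_2)$, so that $|z_u|\le1$ on the ball of radius $2$. Take $Y_j$, $d$, and $H\ge1$ from Lemma C.1, increasing $d$ to be odd. Write $Y_j(x)$ for $Y_j((\operatorname{sgn}z_u(x))_u)$. Set
$$\epsilon=\frac1{8H},\qquad \Lambda=\ln\frac{512Hm^3}{\delta}.$$

**Threshold units.** Pad each monomial to $d$ factors using the constant $1$, and replace it by the function of Lemma C.2. Each score becomes an integral of signs of affine functions, with total variation at most $V=H(2B)^d$.

For fixed $x$, the affine functions that are positive at $x$ form a half-space of $\mathbb R^{n+1}$, and likewise for negative values. Half-spaces have VC dimension $O(m)$. By the VC uniform convergence bound, sampling $M$ terms approximates each integral uniformly in $x$ with expected error $O(V\sqrt{m/M})$, as in Barron (1992).

Thus $O(mV^2)$ threshold units per class give sampling error at most $1/8$. On the ball of radius $2$, the resulting scores $\widetilde Y_j$ satisfy
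$$|\widetilde Y_j(x)-Y_j(x)|\le\tfrac14+2H\cdot\mathbf 1\big[\min_u|z_u(x)|<e^{-\Lambda}\big].\tag{5}$$

**Averaging.** We remove the exceptional region by using shifted copies, a device also used by Lu et al. (2021). Draw $\Delta$ uniformly from $[-\delta/(2\sqrt m),\delta/(2\sqrt m)]^n$, so that $\|\Delta\|_2\le\delta/2$.

A unit vector $q$ has a coordinate of magnitude at least $1/\sqrt m$. Hence
$$\Pr\big[|q^\top\Delta|<\delta/(4m^2)\big]\le\frac1{2m}.$$
Fix $\Delta$ avoiding these events for all unit predicate normals. We may also require that it be orthogonal to no nonzero weight vector of a threshold unit. Define
$$y_j(x)=\int_0^1\widetilde Y_j(x+t\Delta)\,dt.$$

If $g$ is affine and $\beta=g(x+\Delta)-g(x)\ne0$, then
$$\int_0^1\operatorname{sgn}g(x+t\Delta)\,dt=\frac{2\alpha(g(x)+\beta)-2\alpha(g(x))}{\beta}-1.$$
So the $y_j$ are the scores of a three-layer ReLU network of width
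$$O(m^2V^2)=\big(m+\ln(1/\delta)\big)^{O(d)}.$$

**Faithfulness.** Fix $x$ in the unit ball. Along the segment $x+t\Delta$, each $z_u$ changes at rate at least $\delta/(16m^2)$. The indicator in Equation 5 is therefore nonzero on a set of $t$ of measure at most
$$32m^3e^{-\Lambda}/\delta=\frac1{16H}.$$
It follows that $y_j(x)$ is within $3/8$ of $\overline Y_j=\int_0^1Y_j(x+t\Delta)\,dt$.

The segment meets the split hyperplanes in finitely many points. By Lemma C.1, the numbers $\overline Y_j$ sum to zero, so the winning score is at least $-3/8$. A class that the tree never returns on the segment has $\overline Y_j\le-1$, and hence score at most $-5/8$. The tree therefore returns the winning class at some point within distance $\delta/2$ of $x$. □
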